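\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,natbib,url}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{procedure}{Procedure}[section]

\title{A Simpler Proof of the Wishart Limit for F-statistics\\ under Vanishing Leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mass-univariate analysis computes one F-statistic at each location of an image, and joint inference requires the distribution of the whole vector.
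The main theorem of \citet{vandekar2017} gives Wishart distributions for the sums of squares under normality, and a diagonal Wishart limit for the F-statistics in general.
The usual argument for such a limit treats the numerators with a central limit theorem and the denominators with a law of large numbers.
Here, we replace both by one elementary inequality, which we prove in full.
We assume independent subjects with a common covariance matrix, fixed numbers of locations and of tested parameters, and diverging residual degrees of freedom.
The limit was originally stated with no condition on the design, and in that form it is false.
We prove it for jointly normal errors under any design.
For other errors we prove it when the largest leverage of the tested variables tends to zero and the squared errors are uniformly integrable, as they are for identically distributed subjects.
The leverage condition is necessary, so the proof covers every design for which the limit is valid regardless of the error distribution.

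\medskip\noindent
{\it Keywords:} F-test; Laplace transform; Wishart distribution
\end{abstract}

\section{Introduction}

Neuroimaging studies often fit the same linear model at every voxel or brain region.
The resulting tests are strongly dependent, and procedures that use this dependence can control the family-wise error rate (FWER) with less loss of power than the Bonferroni correction.
The parametric bootstrap joint (PBJ) procedure of \citet{vandekar2017} does so by sampling the diagonal of a Wishart matrix.
It rests on their Theorem 3.1, which has two parts.
Under normality, the hypothesis and residual sums of squares and products are Wishart matrices.
Without normality, the scaled F-statistics converge jointly to the diagonal of a Wishart matrix.

The second part needs a correction before it can be proved.
As printed, it allows a two-group comparison in which one group has a single member, and there the limit depends on the error distribution.
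This obstacle is classical \citep{huber1973}, and it is removed by a condition on the leverages.
With that condition, the shortest proof known to us uses the Cram\'er--Wold device and the Lindeberg--Feller theorem for the numerators, and a separate argument with the weak law of large numbers for the denominators.

We give a proof that calls on none of these results.
Both halves of an F-statistic are nonnegative quadratic forms whose matrices have bounded trace and small diagonal entries.
We show that the Laplace transform of such a form hardly changes when the errors are replaced by normal errors.
The second part of the theorem then follows from the first.
For identically distributed subjects only second moments are needed.
The covariance matrix may be singular, and the number of nuisance covariates may grow at any rate that lets the residual degrees of freedom diverge.

Section \ref{sec:overview} introduces the model and reviews earlier arguments.
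Section \ref{sec:main} states the theorem, accounts for each assumption, and derives FWER control.
Section \ref{sec:discussion} discusses scope.
Complete proofs are in the Supplement, which follows the references.

\section{Overview of Existing Arguments}
\label{sec:overview}

For $n$ subjects and locations $v=1,\ldots,V$, let
\begin{equation}\label{eq:model}
Y_v=X_0\gamma_v+X_1\beta_v+\epsilon_v\in\R^n .
\end{equation}
The design $X=[X_0,X_1]$ is nonrandom and has full column rank $m=m_0+m_1<n$, where $X_1$ has $m_1\ge1$ columns.
Write $Y=[Y_1,\ldots,Y_V]$ and $\epsilon=[\epsilon_1,\ldots,\epsilon_V]$.
As part of the model, the rows of $\epsilon$ are independent, with mean zero and a common finite covariance matrix $\Psi$ whose diagonal is positive.
Let $\Phi$ be the diagonal matrix with entries $\Psi_{vv}^{-1/2}$, so that $\Sigma=\Phi\Psi\Phi$ is the correlation matrix.
The standardized error matrix $U=\epsilon\Phi$ has columns $U_v\in\R^n$ and rows $u_i\in\R^V$.

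In all limits $V$, $m_1$ and $\Psi$ are fixed and $d=n-m\to\infty$.
For fixed $m$ this just means $n\to\infty$.
The design, $m_0$, and the distributions of the rows may change with $n$.

Let $R_A$ be the orthogonal projection onto the orthogonal complement of the column space of $A$.
Then $P=R_{X_0}-R_X$ and $R=R_X$ are orthogonal projections of ranks $m_1$ and $d$.
The statistic for $H_{0v}:\beta_v=0$ is
\[
F_{vn}=\frac{Y_v^TPY_v/m_1}{Y_v^TRY_v/d},
\]
which we set to zero if its denominator vanishes.
We write $\W_V(k,\Sigma)$ for the distribution of $\Sigma^{1/2}S^TS\Sigma^{1/2}$, where $S$ is a $k\times V$ matrix of independent standard normal variables.
This includes the singular Wishart distribution, $k<V$.

\subsection{The classical argument}

\citet{vandekar2017} factor $P=AA^T$ and $R=BB^T$.
They vectorize $A^TY$ and apply the Cram\'er--Wold device and the central limit theorem, and then apply the weak law to the squared entries of $B^TY_v$.
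Both steps need repair.
The weights in $A$ need not be small, and for nonnormal errors the entries of $B^TY_v$ are uncorrelated but need not be independent.

The repairs are standard.
\citet{huber1973} identified vanishing leverage as the condition for asymptotic normality of least squares estimates, and \citet{arnold1980} used it to establish the asymptotic validity of F-tests.
\citet{freedman2007} gives a compact account for $V=1$ that starts from Lindeberg's theorem.
For the denominator, one applies the weak law to $\|U_v\|^2$ and discards the fitted part, whose mean is $m$.
Table \ref{tab:proofs} compares this repaired argument with ours.

Among more recent results, \citet{steinberger2016} treats a single F-test with many random regressors under fourth moment conditions.
\citet{davenport2022} use Lindeberg's theorem to simplify the theory of the residual bootstrap in the multivariate model.
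\citet{xia2026} bound the size distortion of a single F-test through Wasserstein distances.
\citet{halkiewicz2026} discusses the nonnormal limits that arise when a few weights stay large.

\begin{table}[ht]
\centering
\begin{tabular}{r|ll}
Step & Repaired classical proof & Present proof\\
\hline
Numerators & Cram\'er--Wold, Lindeberg--Feller, & Lemma \ref{lem:compare} with $Q=P$\\
 & continuous mapping & \\
Denominators & Weak law, bound on fitted part & Lemma \ref{lem:compare} with $Q=R/d$\\
From transforms to laws & L\'evy's continuity theorem & Weierstrass approximation\\
Growth allowed & $m=o(n)$ & $n-m\to\infty$
\end{tabular}
\caption{Ingredients of the two proofs of the limit. Both finish with Slutsky's theorem.}
\label{tab:proofs}
\end{table}

\subsection{Comparison with normal errors}

Our tools are old.
Comparison with normal variables that have the same first two moments is due to \citet{lindeberg1922}.
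It was developed for quadratic and multilinear forms by \citet{rotar1979} and \citet{mossel2010}, and our lemma is an elementary invariance principle of that kind.
Writing the exponential of a quadratic form as a Gaussian average is the Hubbard--Stratonovich transformation \citep{hubbard1959}, which is also familiar from work on squared norms of sums in Hilbert space.
The Taylor bound and the product inequality that we use come from the textbook proof of Lindeberg's theorem \citep[Sections 26 and 27]{billingsley1995}.
The proof of the exact Wishart distributions is the usual rotation argument.
Our contribution is to combine these tools so that one estimate handles all numerators and denominators.

\section{Gaussian Comparison}
\label{sec:main}

\subsection{Joint null distribution of the F-statistics}

For nonnormal errors we use two conditions:
\begin{gather}
\max_{i\le n}P_{ii}\to0, \label{eq:leverage}\\
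\lim_{c\to\infty}\ \sup_{n,i}\ \E\{\|u_i\|^2I(\|u_i\|>c)\}=0, \label{eq:ui}
\end{gather}
where $I(\cdot)$ denotes an indicator.

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, suppose that the null hypothesis $R_{X_0}\E Y=0$ holds.
\begin{enumerate}
\item If the rows of $\epsilon$ are multivariate normal, then
\[
\Phi Y^TPY\Phi\sim\W_V(m_1,\Sigma),\qquad
\Phi Y^TRY\Phi\sim\W_V(n-m,\Sigma).
\]
\item If the rows of $\epsilon$ are multivariate normal, or if \eqref{eq:leverage} and \eqref{eq:ui} hold, then as $n-m\to\infty$,
\[
m_1[F_{1n},\ldots,F_{Vn}]\to_L\diag\{\W_V(m_1,\Sigma)\}.
\]
\end{enumerate}
\end{theorem}

The proof starts from the identity
\[
\E\exp\Big(-\frac12\sum_v t_vU_v^TQU_v\Big)=\E\prod_i\varphi_i(g_i),
\]
where $Q$ is positive semidefinite, $t_v\ge0$, $\varphi_i$ is the characteristic function of $u_i$, and the $g_i$ are suitable normal vectors with covariances $Q_{ii}\diag(t)$.
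When the diagonal of $Q$ is small, each $\varphi_i$ is evaluated near the origin, where it is determined to second order by $\Sigma$.
For $Q=P$ the diagonal is small by \eqref{eq:leverage}.
For $Q=R/d$ it is small automatically.

\subsection{Role of the assumptions}

Conditions \eqref{eq:leverage} and \eqref{eq:ui} do not appear in the original statement, but they hold in the usual sampling models.
Condition \eqref{eq:ui} is automatic when all rows are drawn from one fixed distribution.
For \eqref{eq:leverage}, suppose that the rows of $X$ are the first $n$ terms of a sequence $x_i\in\R^m$ and that $X^TX/n$ has a positive definite limit.
Taking traces gives $\|x_n\|^2/n\to0$, hence $\max_{i\le n}\|x_i\|^2/n\to0$.
Since $P_{ii}\le x_i^T(X^TX)^{-1}x_i$, condition \eqref{eq:leverage} follows.
No weaker condition on the design is possible.

\begin{proposition}[Necessity of vanishing leverage]\label{prop:necessary}
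In model \eqref{eq:model}, let $\beta_1=0$ and let the entries of $\epsilon_1$ be independent symmetric signs.
If $m_1F_{1n}\to_L\chi^2_{m_1}$ as $n-m\to\infty$, then \eqref{eq:leverage} holds.
\end{proposition}

Thus a sequence of designs gives the Wishart limit for every fixed error distribution in the model if and only if it satisfies \eqref{eq:leverage}.
In particular the printed statement fails when $X_0$ is an intercept and $X_1$ indicates the first subject, because then $P_{11}=1-1/n$.

Section \ref{sec:examples} gives counterexamples for the other points at which our statement is more explicit than the original.
Normality must be joint across locations, condition \eqref{eq:ui} cannot be deleted, and pairwise independence of the subjects is not enough.
Remark \ref{rem:lindeberg} shows that the proof also works with a Lindeberg condition in place of \eqref{eq:leverage} and \eqref{eq:ui}.

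\subsection{Consequences for FWER control}

Let $\Gamma_n$ and $\Gamma$ be the $\mathcal F(m_1,d)$ and $\chi^2_{m_1}$ distribution functions, and put $Z_{vn}=\Gamma^{-1}\{\Gamma_n(F_{vn})\}$.
Let $\hat\Sigma$ be $Y^TRY$ rescaled to have unit diagonal, or the identity matrix if a diagonal entry vanishes.
For a nonempty set $J$ of locations and a correlation matrix $C$, define
\[
\pi_J(x,C)=\P\Big(\max_{v\in J}W_{vv}\ge x\Big),\qquad W\sim\W_V(m_1,C).
\]
With its bootstrap probabilities evaluated exactly, the PBJ procedure is as follows.

\begin{procedure}[PBJ testing at level $\alpha\in(0,1)$]\label{proc:pbj}
Visit the locations in decreasing order of $Z_{vn}$.
Reject $H_{0v}$ if $\pi_J(Z_{vn},\hat\Sigma)\le\alpha$, and otherwise stop.
The single-step version takes $J$ to be all locations.
The step-down version takes $J$ to be those not yet rejected.
\end{procedure}

\begin{corollary}\label{cor:fwer}
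In model \eqref{eq:model}, suppose that the rows of $\epsilon$ are multivariate normal or that \eqref{eq:leverage} and \eqref{eq:ui} hold.
Let the set $N$ of true null hypotheses be fixed and nonempty, and let $W\sim\W_V(m_1,\Sigma)$.
As $n-m\to\infty$, we have $(Z_{vn})_{v\in N}\to_L(W_{vv})_{v\in N}$ and $\hat\Sigma\to_P\Sigma$, and both versions of Procedure \ref{proc:pbj} satisfy $\limsup\mathrm{FWER}\le\alpha$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

We derived the Wishart limit from the exact normal theory by applying one inequality twice.
The simplification comes from working with the sums of squares themselves.
They are nonnegative, so Laplace transforms are available.
The resulting bound involves only the diagonal of the matrix, so it makes no difference that the numerator has rank $m_1$ while the rank of the denominator diverges.

The correction leaves the asymptotic justification of the PBJ procedure intact for ordinary designs.
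It matters when a tested variable is concentrated on a few subjects, as with a very small diagnostic group, and this can be checked from the diagonal of $P$ before any images are analyzed.
Like the original theorem, our limit holds for fixed $V$.
We make no claim about the accuracy of adjusted \emph{p}-values when $V$ grows with $n$.

\pagebreak
\begin{center}
\textbf{\large Supplementary material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplementary proofs}

We first recall the continuity theorem for Laplace transforms.
If $\xi_n$ and $\xi$ are random vectors in $[0,\infty)^V$ and $\E e^{-t^T\xi_n}\to\E e^{-t^T\xi}$ for all $t\in[0,\infty)^V$, then $\xi_n\to_L\xi$.
To see this, let $f$ be continuous with compact support in $[0,\infty)^V$.
In the variables $y_v=e^{-x_v}$ it extends by zero to a continuous function on $[0,1]^V$, so by Weierstrass's theorem it is a uniform limit of linear combinations of functions $e^{-t^Tx}$.
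Hence $\E f(\xi_n)\to\E f(\xi)$, as required.

For an $n\times n$ positive semidefinite matrix $Q$ and $t\in[0,\infty)^V$, write
\[
L_U(Q,t)=\E\exp\Big(-\frac12\sum_{v=1}^V t_vU_v^TQU_v\Big).
\]
This is the Laplace transform of $\diag(U^TQU)$ at $t/2$.

\begin{lemma}[Comparison inequality]\label{lem:compare}
Let $U$ and $U^*$ be $n\times V$ random matrices, each having independent rows with mean zero and covariance $\Sigma$.
Denote the rows by $u_i$ and $u_i^*$.
With $\tau=\max_vt_v$ and $h(x)=\min(x,x^{3/2})$,
\begin{equation}\label{eq:compare}
|L_U(Q,t)-L_{U^*}(Q,t)|\le\sum_{i=1}^n\E\big\{h(\tau Q_{ii}\|u_i\|^2)+h(\tau Q_{ii}\|u_i^*\|^2)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Take a matrix $G$, independent of $U$ and $U^*$, with independent columns $G_v\sim\mathcal N(0,t_vQ)$.
Its $i$th row is $g_i\sim\mathcal N(0,Q_{ii}\diag(t))$.
Consider $T=\sum_vG_v^TU_v=\sum_ig_i^Tu_i$.
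Given $U$, it is centered normal with variance $\sum_vt_vU_v^TQU_v$.
Given $G$, it is a sum of $n$ independent terms.
Computing $\E e^{\ii T}$ in these two ways gives
\[
L_U(Q,t)=\E\prod_i\varphi_i(g_i),
\]
where $\varphi_i$ is the characteristic function of $u_i$.
The same holds for $U^*$.
Since $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$ for complex numbers of modulus at most one, the left side of \eqref{eq:compare} is at most $\sum_i\E|\varphi_i(g_i)-\varphi_i^*(g_i)|$.

Let $r(x)=e^{\ii x}-1-\ii x+x^2/2$, so that $|r(x)|\le\min(x^2,|x|^3/6)$ by Taylor's theorem.
The first two moments of $u_i$ and $u_i^*$ agree, so the polynomial terms cancel and
\[
\E|\varphi_i(g_i)-\varphi_i^*(g_i)|\le\E|r(g_i^Tu_i)|+\E|r(g_i^Tu_i^*)|.
\]
Given $u_i$, the variable $g_i^Tu_i$ is centered normal with variance $s^2\le\tau Q_{ii}\|u_i\|^2$ and third absolute moment at most $2s^3$.
The conditional mean of $|r(g_i^Tu_i)|$ is therefore at most $\min(s^2,s^3)\le h(\tau Q_{ii}\|u_i\|^2)$.
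The term with $u_i^*$ is bounded in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Because $P=PR_{X_0}$ and $R=RR_{X_0}$, the null hypothesis gives $\Phi Y^TPY\Phi=U^TPU$ and $\Phi Y^TRY\Phi=U^TRU$.
In particular, whenever the denominator is positive,
\begin{equation}\label{eq:ratio}
m_1F_{vn}=\frac{U_v^TPU_v}{U_v^T(R/d)U_v}.
\end{equation}

For the first part, let $U^*=S\Sigma^{1/2}$, where $S$ is an $n\times V$ standard normal matrix.
An orthogonal projection of rank $k$ has the form $AA^T$ with $A^TA=I_k$, and $A^TS$ is a $k\times V$ standard normal matrix.
Hence
\begin{equation}\label{eq:wishart}
U^{*T}PU^*\sim\W_V(m_1,\Sigma),\qquad U^{*T}RU^*\sim\W_V(d,\Sigma).
\end{equation}
When the rows are normal, $U$ has the distribution of $U^*$, which proves the first part.

For the second part, we claim that $L_U(Q,t)-L_{U^*}(Q,t)\to0$ for every $t$, both for $Q=P$ and for $Q=R/d$.
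With normal rows the difference is zero.
Otherwise put $q=\max_iQ_{ii}$.
For $Q=P$ we have $\tr Q=m_1$, and $q\to0$ by \eqref{eq:leverage}.
For $Q=R/d$ we have $\tr Q=1$ and $q\le1/d\to0$.
Since $h(x)=x\min(1,\sqrt x)$, for every $c>0$ and $u\in\R^V$,
\[
h(\tau Q_{ii}\|u\|^2)\le\tau Q_{ii}\|u\|^2\big\{c\sqrt{\tau q}+I(\|u\|>c)\big\}.
\]
Every row has mean squared norm $V$, so Lemma \ref{lem:compare} yields
\[
|L_U(Q,t)-L_{U^*}(Q,t)|\le2\tau\tr(Q)\big\{cV\sqrt{\tau q}+\delta(c)\big\},
\]
where $\delta(c)$ is the supremum of $\E\{\|u\|^2I(\|u\|>c)\}$ over all $n$ and all rows $u$ of $U$ and $U^*$.
By \eqref{eq:ui}, and because the rows of $U^*$ have one fixed distribution, $\delta(c)\to0$ as $c\to\infty$.
Letting $n\to\infty$ and then $c\to\infty$ proves the claim.

By \eqref{eq:wishart}, the numerators in \eqref{eq:ratio} formed from $U^*$ have joint distribution $\diag\{\W_V(m_1,\Sigma)\}$ for every $n$.
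The denominators formed from $U^*$ have mean $1$ and variance $2/d$, so they tend to $1$ in probability.
The claim and the continuity theorem transfer both limits to $U$:
\begin{equation}\label{eq:limits}
\diag(U^TPU)\to_L\diag\{\W_V(m_1,\Sigma)\},\qquad \diag(U^TRU/d)\to_P(1,\ldots,1).
\end{equation}
Slutsky's theorem applied to \eqref{eq:ratio} completes the proof.
\end{proof}

Note that the second limit in \eqref{eq:limits} uses neither \eqref{eq:leverage} nor the null hypothesis.
Nothing below is needed for Theorem \ref{thm:main}.

\begin{remark}\label{rem:lindeberg}
Put $w_i=Q_{ii}\|u_i\|^2$.
Conditions \eqref{eq:leverage} and \eqref{eq:ui} can be replaced by the Lindeberg condition
\[
\ell_n(\eta)=\sum_i\E\{w_iI(w_i>\eta)\}\to0\quad\text{for all $\eta>0$, for both $Q=P$ and $Q=R/d$.}
\]
Indeed, the unstarred terms in \eqref{eq:compare} sum to at most $\tau\{V\tr(Q)\sqrt{\tau\eta}+\ell_n(\eta)\}$.
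Also $Vq=\max_i\E w_i\le\eta+\ell_n(\eta)$, so $q\to0$ and the starred sum tends to zero as before.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
By the second limit in \eqref{eq:limits}, applied with $V=1$, the denominator tends to $1$.
Hence $D_n=U_1^TPU_1\to_L\chi^2_{m_1}$.
For signs, $D_n-m_1=\sum_{i\ne j}P_{ij}U_{i1}U_{j1}$.
Since $\sum_{i,j}P_{ij}^2=m_1$, this has second moment $2\sum_{i\ne j}P_{ij}^2=2m_1-2\sum_iP_{ii}^2$.
Fatou's lemma for convergence in law gives
\[
2m_1=\E(\chi^2_{m_1}-m_1)^2\le\liminf\E(D_n-m_1)^2=2m_1-2\limsup\sum_iP_{ii}^2 .
\]
Thus $\sum_iP_{ii}^2\to0$, which implies \eqref{eq:leverage}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fwer}]
Theorem \ref{thm:main}, applied to the columns in $N$, gives $(m_1F_{vn})_{v\in N}\to_L(W_{vv})_{v\in N}$.
Its normal case with $V=1$ gives $\Gamma_n(x/m_1)\to\Gamma(x)$.
Convergence of distribution functions to a continuous distribution function is uniform, so $\Gamma_n(F_{vn})-\Gamma(m_1F_{vn})\to0$.
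The first assertion follows because $\Gamma$ is continuous and $\Gamma^{-1}$ is continuous on $[0,1)$.

Whichever hypotheses are true, $RY\Phi=RU$.
Fix $a\in\R^V$.
If $a^T\Sigma a>0$, the second limit in \eqref{eq:limits}, applied to the single column $Ua/\sqrt{a^T\Sigma a}$, shows that $a^T(U^TRU/d)a\to_Pa^T\Sigma a$.
If $a^T\Sigma a=0$, the same holds because $Ua=0$ almost surely.
By polarization $U^TRU/d\to_P\Sigma$, and so $\hat\Sigma\to_P\Sigma$.

For the FWER we consider the first false rejection, as in \citet{holm1979}.
If it occurs, its statistic is $M_n=\max_{v\in N}Z_{vn}$, and at that step $J\supseteq N$.
Therefore $\mathrm{FWER}\le\P\{\pi_N(M_n,\hat\Sigma)\le\alpha\}$.
The function $\pi_N$ is jointly continuous, since $C^{1/2}S^TSC^{1/2}$ is continuous in $C$ and a maximum of finitely many $\chi^2_{m_1}$ variables has no atoms.
So $\pi_N(M_n,\hat\Sigma)$ converges in law to $\pi_N(\max_{v\in N}W_{vv},\Sigma)$, which is uniform on $(0,1)$.
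The bound on the FWER thus tends to $\alpha$.
\end{proof}

\subsection{Supplementary counterexamples}
\label{sec:examples}

In each example the null hypothesis holds, and $s,s_0,s_1,\ldots$ are independent symmetric signs.

\emph{Normality at each location does not give the first part.}
Let $V=2$ and $u_i=(z_i,s_iz_i)$, where the $z_i$ are independent standard normal variables, independent of the signs.
Each column is $\mathcal N(0,I_n)$ and $\Sigma=I_2$.
Since $\E(U_2^TPU_2\mid z)=\sum_iP_{ii}z_i^2$, the two numerators have covariance $2\sum_iP_{ii}^2>0$.
Under $\W_2(m_1,I_2)$ they would be independent.

In the remaining examples $V=1$, $X_0$ is an intercept, and $X_1$ has entries $(-1)^i$.
This design satisfies \eqref{eq:leverage}, and for even $n$ it has $P_{11}=1/n$ and $R_{11}=1-2/n$.

\emph{Condition \eqref{eq:ui} cannot be deleted.}
Let the $u_i$ be independent, equal to $\pm2^{i-1}$ with probability $4^{1-i}/2$ each, and zero otherwise.
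They have mean $0$ and variance $1$.
With probability at least $1-\sum_{i\ge2}4^{1-i}=2/3$, only $u_1$ is nonzero.
On that event $F_{1n}=(n-2)P_{11}/R_{11}=1$ for all even $n\ge4$, which rules out a $\chi^2_1$ limit.

\emph{Pairwise independence is not enough.}
We use the familiar Walsh construction; see \citet{janson1988} for failures of the central limit theorem under pairwise independence.
Let $u_i=s\prod_ks_k^{b_k}$, where $i-1=\sum_kb_k2^k$ is the binary expansion.
These are pairwise independent symmetric signs.
If $s_1=-1$, the successive blocks of four errors have the form $(a,b,-a,-b)$.
When $4$ divides $n$, the error vector is then orthogonal to both columns of $X$.
For these $n$ we have $\P(F_{1n}=0)\ge1/2$, and again there is no $\chi^2_1$ limit.

\end{document}
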